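# A short proof of stochastic equicontinuity under a Rosenthal inequality and a bracketing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Hariz (2005) proved that the empirical process of a stationary sequence, indexed by a uniformly bounded class of functions, is stochastically equicontinuous under two assumptions. The process satisfies a Rosenthal type inequality of order $p\ge 2$, in a monotone norm dominating the $L^1$ norm, and the $p$-th root of the bracketing number in that norm is integrable. We give a short self-contained proof under the same assumptions. It rests on a one-sided bracket inequality and on one covering of a finite set by translates of a sumset. The same covering gives his extension to classes whose envelope has a moment of order greater than two, under a corresponding bracketing condition.

*MSC:* 60F05; 60F17

*Keywords:* Bracketing; Empirical processes; Rosenthal inequality; Stochastic equicontinuity; Sumsets

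## 1. Introduction

Consider a strictly stationary real sequence $(X_i)_{i\ge0}$ and a class $\mathscr F$ of measurable functions, integrable under the law of $X_0$. The empirical process is the random linear functional

$$Z_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big[f(X_i)-\mathbb E f(X_i)\big].$$

A uniform central limit theorem over $\mathscr F$ is usually obtained from two properties (see [12, Section 1.5]):

(i) the finite dimensional marginals of $Z_n$ converge in law;

(ii) $\mathscr F$ is totally bounded for some pseudometric $\rho$, and for every $\varepsilon>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P^*\Big(\sup_{\rho(f,g)<\delta}|Z_n(f-g)|>\varepsilon\Big)=0. \tag{1}$$

The star denotes outer probability or outer expectation. This note concerns (1), the stochastic equicontinuity of $Z_n$.

For independent variables, Ossiander [9] derived (1) from the integrability of $\sqrt{\log N_{[\,]}}$, where $N_{[\,]}$ is the $L^2$ bracketing number. When only moment inequalities are available, a power of $N_{[\,]}$ replaces the logarithm. Arcones [2] obtained such a result for Gaussian sequences with summable covariances, and Andrews and Pollard [1] for bounded classes under strong mixing.

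Ben Hariz [3] gave a general theorem of this kind, Theorem 1 below, in which dependence enters only through a Rosenthal type inequality. Later, Mohr [8] adapted the proof of [1] to unbounded classes. Dedecker et al. [5] improved the separate theorem of [3] on geometric mixing, which we do not consider.

The proof of Theorem 1 in [3] composes projections onto successive nets, partitions $\mathscr F$ by the resulting map, and selects representative pairs for the cells. It then estimates three random maxima, over the links, the bracket widths and the pairs. Finally it tunes both ends of the chain to $\delta$ and $n$. One can shorten the text by quoting a general chaining inequality ([7, Theorem 11.6] or [12, Theorem 2.2.4]). The projections and pairs then move into the proof of that inequality, and the brackets still have to be handled.

Our goal is a proof that needs fewer constructions and quotes no chaining inequality. It makes three changes.

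- We work with the ends of the brackets and bound $f-g$ from one side. The error of discretization is then deterministic, and no process of bracket widths has to be estimated.
- We use the linearity of $Z_n$. The composed projections, the partition and the table of pairs are replaced by one inclusion between finite sets.
- We never go below the scale $n^{-1/2}$. Above it the moment inequality has a single term, and no balancing of parameters is needed.

The argument is still a multiscale one, and its ingredients have precedents. The maximal inequality is Pisier's [10], and the threshold $n^{-1/2}$ appears in [1, Lemma 3.1]. The one-sided bound is that of the bracketing Glivenko–Cantelli theorem [12, Theorem 2.4.1], and Dehling, Durieu and Tusche [6] also work with bracket ends. Sums of finite sets of differences are a familiar form of chaining in Banach space geometry (see [4]). Our choice of one point in each translate is an additive form of the comparison of pairs in [1,7]. The contribution is the short proof obtained by combining these devices.

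Section 2 states the results, Section 3 recalls an application, and Section 4 contains the proofs.

## 2. Main results

All functions are measurable, and $\|\cdot\|_s$ is the $L^s$ norm for the law of $X_0$. We write $\|\cdot\|$ for the norm denoted $\|\cdot\|_{2,X}$ in [3].

**Definition 1.** For $l\le u$, the bracket with ends $l$ and $u$ is $[l,u]=\{f: l\le f\le u\}$. It is an $x$-bracket if $\|u-l\|<x$. We denote by $N(x)=N_{[\,]}(x,\|\cdot\|,\mathscr F)$ the least number of $x$-brackets whose union contains $\mathscr F$.

Fix $p\ge2$. The two hypotheses are those of [3], except that we need (2) only for bounded functions.

**H$(p,X)$.** The norm is monotone, that is, $|f|\le|g|$ implies $\|f\|\le\|g\|$. There are constants $a,b,C$ such that $\|\cdot\|_1\le C\|\cdot\|$ and, for all $n\ge1$ and all bounded $f$,

$$\mathbb E|Z_n(f)|^p\le a\|f\|^p+b\,n^{1-p/2}\|f\|_\infty^{p-2}\|f\|^2. \tag{2}$$

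**H$(p,\mathscr F)$.** The class $\mathscr F$ is uniformly bounded, and

$$\int_0^1N(x)^{1/p}\,dx<\infty. \tag{3}$$

Put

$$w_n(\delta)=\sup\{|Z_n(f-g)|: f,g\in\mathscr F,\ \|f-g\|<\delta\}.$$

**Theorem 1** (Ben Hariz [3, Theorem 1]). *Let $(X_i)$ be strictly stationary, and assume* H$(p,X)$ *and* H$(p,\mathscr F)$. *Then*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E^*w_n(\delta)=0.$$

*In particular, (1) holds for $\rho(f,g)=\|f-g\|$.*

Unbounded classes require only a change in the final estimate of the proof.

**Theorem 2.** *Let $(X_i)$ be strictly stationary, and assume* H$(p,X)$ *and (3). Suppose that $|f|\le F$ for all $f\in\mathscr F$, where $\mathbb EF(X_0)^{r+1}<\infty$ for some $r>1$. Define $v$ by $1/v=1-\frac1r(1-\frac2p)$, and suppose that*

$$\lim_{x\to0}x\,N(x)^{v/p}=0. \tag{4}$$

*Then the conclusion of Theorem 1 holds.*

Theorem 2 of [3] assumes $\int_0^1N(x)^{v/p}dx<\infty$ in place of (3) and (4). That assumption implies both conditions, since $v\ge1$ and $N$ is nonincreasing.

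## 3. Example of application

Since the hypotheses are unchanged, Theorem 1 applies wherever it does in [3]. We recall the strong mixing case [3, Corollary 1], which is not used in Section 4.

Let $\alpha(i)$ be the strong mixing coefficients, normalized as in [11], and put $\alpha^{-1}(u)=\#\{i\ge0:\alpha(i)>u\}$. For bounded $f$, let $Q$ be the quantile function of $|f(X_0)-\mathbb Ef(X_0)|$. For $p>2$, Rio's moment and covariance inequalities [11, Theorems 6.3 and 1.1] give

$$\mathbb E|Z_n(f)|^p\le a_p\Big(\int_0^1\alpha^{-1}Q^2\,du\Big)^{p/2}+b_p\,n^{1-p/2}\int_0^1(\alpha^{-1})^{p-1}Q^p\,du,$$

with constants depending only on $p$.

Take $s>2$ and $\kappa=(p-1)s/(s-2)$, and assume $\sum_i(i+1)^{\kappa-1}\alpha(i)<\infty$. Then $(\alpha^{-1})^\kappa$ is integrable. The bound $Q\le2\|f\|_\infty$ and Hölder's inequality yield H$(p,X)$ with $\|\cdot\|=\|\cdot\|_s$. For indicators of half-lines, $N(x)=O(x^{-s})$ whatever the law of $X_0$, so Theorem 1 applies if in addition $s<p$.

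## 4. Proof of main results

For sets of functions we write $A\pm B=\{g\pm h:g\in A,\ h\in B\}$. For a finite set $A$ we write $\|Z_n\|_A=\max_{h\in A}|Z_n(h)|$.

### 4.1. Proof of Theorem 1

Let $M$ bound all functions in $\mathscr F$, and put $K=(a+b(2M)^{p-2})^{1/p}$. If $A$ is a finite set of functions with $|h|\le2M$ and $\|h\|\le x$, then

$$\mathbb E\|Z_n\|_A\le Kx\,(\#A)^{1/p}\qquad\text{provided } x\ge n^{-1/2}. \tag{5}$$

Indeed, $n^{1-p/2}\le x^{p-2}$, so (2) gives $\mathbb E|Z_n(h)|^p\le(Kx)^p$ for $h\in A$. Moreover $(\mathbb E\|Z_n\|_A)^p\le\sum_{h\in A}\mathbb E|Z_n(h)|^p$.

Fix $\eta\in(0,1/3]$. For each $k\ge0$, take a minimal cover of $\mathscr F$ by $\eta2^{-k}$-brackets, and truncate their ends at $\pm M$. This does not increase their size. Let $T_k$ be the set of the ends, so that $\#T_k\le N_k:=2N(\eta2^{-k})$. By (3) and the monotonicity of $N$,

$$s_m:=\sum_{k>m}2^{-k}N_k^{1/p}\longrightarrow0\qquad(m\to\infty).$$

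For $k\ge1$, each $t\in T_k$ is within $\eta2^{-k}$ of a member of $\mathscr F$, hence within $3\eta2^{-k}\le2^{-k}$ of some $t'\in T_{k-1}$. Collecting one difference $t-t'$ for each $t$, we get a set $D_k$ with

$$T_k\subset T_{k-1}+D_k,\qquad \#D_k\le N_k,\qquad \|h\|\le2^{-k}\ \text{ for } h\in D_k. \tag{6}$$

Now fix $m\ge0$ and $\delta>0$. Define the integer $q$ by $2^q\le\sqrt n<2^{q+1}$, and take $n$ so large that $q>m$ and $2^{-q}\le\delta$. Let

$$H=\{h\in T_q-T_q:\ \|h\|\le2\delta\}.$$

*Reduction to $H$:* Let $f,g\in\mathscr F$ with $\|f-g\|<\delta$. In the cover of level $q$, let $u$ be the upper end of a bracket containing $f$, and $l$ the lower end of a bracket containing $g$. Then

$$u-l=f-g+e,\qquad e\ge0,\qquad\|e\|\le2\eta2^{-q}\le\delta,$$

so $u-l\in H$. Since $e\ge0$, we have $-Z_n(e)\le\sqrt n\,\|e\|_1\le4C\eta$. Hence $Z_n(f-g)\le Z_n(u-l)+4C\eta$. Exchanging $f$ and $g$, we obtain

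$$w_n(\delta)\le\|Z_n\|_H+4C\eta. \tag{7}$$

*Control of $H$:* Put $L=D_{m+1}+\dots+D_q$. By (6), $T_q\subset T_m+L$, and therefore

$$H\subset(T_m-T_m)+(L-L).$$

Thus at most $N_m^2$ translates of $L-L$ cover $H$. From each translate that meets $H$, keep one element of $H$. This gives a nonrandom set $S\subset H$ with $\#S\le N_m^2$.

By linearity, $|Z_n|\le\|Z_n\|_L$ on $L$ implies that two values of $Z_n$ on the same translate differ by at most $4\|Z_n\|_L$. Also $\|Z_n\|_L\le\sum_{k=m+1}^q\|Z_n\|_{D_k}$. With (7), this gives, at every sample point,

$$w_n(\delta)\le4C\eta+\|Z_n\|_S+4\sum_{k=m+1}^q\|Z_n\|_{D_k}. \tag{8}$$

*End of the proof:* The right side of (8) is measurable. Apply (5) to $S$ with $x=2\delta$, and to $D_k$ with $x=2^{-k}$. These sets consist of functions bounded by $2M$, and each such $x$ is at least $2^{-q}\ge n^{-1/2}$. We obtain

$$\limsup_{n\to\infty}\mathbb E^*w_n(\delta)\le4C\eta+2K\delta N_m^{2/p}+4Ks_m.$$

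Let $\delta\to0$, then $m\to\infty$, then $\eta\to0$. Markov's inequality then gives (1). ∎

### 4.2. Proof of Theorem 2

*Truncation:* Take $M=n^{1/(2r)}$, and let $\bar f$ be $f$ truncated at $\pm M$. Since $|f-\bar f|\le F1_{F>M}$ and $\sqrt n=M^r$,

$$\mathbb E^*\sup_{f\in\mathscr F}|Z_n(f-\bar f)|\le2\sqrt n\,\|F1_{F>M}\|_1\le2\|F^{r+1}1_{F>M}\|_1\longrightarrow0.$$

Truncation preserves order and does not increase distances. It therefore suffices to bound the modulus $\bar w_n(\delta)$ of the class $\{\bar f:f\in\mathscr F\}$. The truncated brackets of $\mathscr F$ cover this class, so (8) holds for $\bar w_n(\delta)$, with the same numbers $N_k$, which do not depend on $n$.

*End of the proof:* If $p=2$, the constant $K$ does not depend on $M$, and we conclude as before. If $p>2$, put $\beta=(1-2/p)(1-1/r)>0$, so that $2/p+\beta=1/v$. For $|h|\le2M$ and $\|h\|\le x$, inequality (2) gives

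$$\big(\mathbb E|Z_n(h)|^p\big)^{1/p}\le K'\big(x+(M/\sqrt n)^{1-2/p}x^{2/p}\big)=K'\big(x+(x\sqrt n)^{-\beta}x^{1/v}\big),$$

where $K'$ depends only on $a,b,p$. This bound replaces $Kx$ in (5).

For $x=2\delta$ we have $(x\sqrt n)^{-\beta}\le1$. For $x=2^{-k}$ we have $(x\sqrt n)^{-\beta}\le2^{-\beta(q-k)}$. Taking expectations in (8) and summing the geometric series,

$$\limsup_{n\to\infty}\mathbb E^*\bar w_n(\delta)\le4C\eta+K'N_m^{2/p}\big(2\delta+(2\delta)^{1/v}\big)+4K's_m+\frac{4K'}{1-2^{-\beta}}\sup_{k>m}2^{-k/v}N_k^{1/p}.$$

By (4), the last supremum tends to $0$ as $m\to\infty$. Let $\delta\to0$, then $m\to\infty$, then $\eta\to0$. ∎

## References

[1] D.W.K. Andrews, D. Pollard, An introduction to functional central limit theorems for dependent stochastic processes, Int. Statist. Rev. 62 (1994) 119–132.

[2] M.A. Arcones, Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, Ann. Probab. 22 (1994) 2242–2274.

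[3] S. Ben Hariz, Uniform CLT for empirical process, Stochastic Process. Appl. 115 (2005) 339–358.

[4] B. Carl, I. Kyrezi, A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999) 871–896.

[5] J. Dedecker, M. Kroll, F. Merlevède, M. Wendler, The empirical process of strongly mixing data, arXiv:2612.26461, 2026.

[6] H. Dehling, O. Durieu, M. Tusche, Approximating class approach for empirical processes of dependent sequences indexed by functions, Bernoulli 20 (2014) 1372–1403.

[7] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[8] M. Mohr, A weak convergence result for sequential empirical processes under weak dependence, arXiv:1711.05112, 2019.

[9] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, Ann. Probab. 15 (1987) 897–919.

[10] G. Pisier, Some applications of the metric entropy condition to harmonic analysis, in: Lecture Notes in Math., vol. 995, Springer, Berlin, 1983, pp. 123–154.

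[11] E. Rio, Asymptotic Theory of Weakly Dependent Random Processes, Springer, Berlin, 2017.

[12] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.
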